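# On the Limits of Double-Min Duality for a Quartic Polynomial Optimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a quadratic function of $n$ variables plus $m$ wells $(\frac12x^TB^kx-d_k)^2$. For $m=n$, Gao and Wu proved that the nondegenerate local minimizers of this function and of its canonical dual correspond wherever the dual matrix is negative definite. We study how far this double-min duality can be strengthened, keeping $m=n$. With arbitrary symmetric $B^k$, the negative definite region can hold $3^{n-1}$ nondegenerate critical points, a third of the Bézout bound. Moreover, the maximum numbers of double-min points and of all nondegenerate local minimizers have the same exponential growth rate. Deciding whether a double-min point exists is NP-hard, even if every $B^k$ is diagonal, positive semidefinite and of rank at most two, all critical points are uniformly well conditioned, and min-max duality certifies the global minimizer. Rank two is the threshold. For wells of rank one, squaring the dual variables makes the problem convex, and it is decidable in time polynomial in the input length and the logarithm of a conditioning bound.

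## 1. Introduction and Motivation

Triality theory relates a nonconvex function to its canonical dual through three statements: min-max, double-max and double-min duality. The last was in doubt for several years. Gao and Wu [5] proved it at nondegenerate critical points of quartic problems whose primal and dual dimensions agree. They proposed the three statements as tools for identifying the global minimum, the largest local maximum and the largest local minimum. Extensions appear in [4, 6], and Zălinescu [14] gives a rigorous general treatment with a history of the counterexamples.

Two of the three statements do single out a point that convex optimization can find (Remark 1). It is natural to hope for the same from the third. For a single positive definite well, Xia, Sheu, Fang and Xing [13], extending work of Martínez [11], proved that there is at most one local non-global minimizer. In the other direction, Ahmadi and Zhang [2] proved that it is NP-hard to decide whether a general quartic has a local minimizer. In their instances the only candidate is a totally degenerate critical point, so they fall outside the hypotheses of [5]. We know of no earlier lower bound on the complexity of double-min duality under those hypotheses.

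This paper shows that the hope fails, and finds the wells for which it holds. Section 2 reviews the theory. Section 3 moves all the nondegenerate critical points of a given quartic into the negative definite region, and derives the counting results. Section 4 proves NP-hardness for wells of rank two. Section 5 proves tractability for rank one and shows that no other inertia type of well can be added. Examples, an Appendix and concluding remarks follow.

## 2. Tri-Duality: A Short Review and Two Questions

An *instance* consists of symmetric $n\times n$ matrices $A,B^1,\dots,B^m$, weights $\beta_k>0$, and vectors $d,f$. It defines

$$\Pi(x)=\sum_{k=1}^m\frac{\beta_k}{2}\Big(\frac12x^TB^kx-d_k\Big)^2+\frac12x^TAx-f^Tx .\tag{1}$$

We call the $k$th summand a *well*, and the rank of $B^k$ its rank. The instance is *square* if $m=n$. Put

$$\varsigma_k(x)=\beta_k\big(\tfrac12x^TB^kx-d_k\big),\qquad G(\varsigma)=A+\sum_k\varsigma_kB^k,\qquad G_x=G(\varsigma(x)).$$

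With $F=[B^1x,\dots,B^mx]$ and $\boldsymbol\beta=\operatorname{Diag}(\beta_k)$, we have

$$\nabla\Pi(x)=G_xx-f,\qquad H_x:=\nabla^2\Pi(x)=G_x+F\boldsymbol\beta F^T.\tag{2}$$

The canonical dual and its negative definite region are

$$\Pi^d(\varsigma)=-\frac12f^TG(\varsigma)^{-1}f-\sum_k\Big(\frac{\varsigma_k^2}{2\beta_k}+d_k\varsigma_k\Big),\qquad \mathcal S_a^-=\{\varsigma: G(\varsigma)\prec0\}.$$

Replacing $(A,d)$ by $(A-\sum_k\beta_kd_kB^k,\,0)$ changes $\Pi$ by a constant, translates $\varsigma$, and preserves $G_x$ and $H_x$. We may therefore take $d=0$ when convenient.

**Theorem 2.1 (Gao and Wu [5]).** *For a square instance, $x\mapsto\varsigma(x)$ is a bijection from the critical points of $\Pi$ with $G_x\prec0$ to the critical points of $\Pi^d$ in $\mathcal S_a^-$. The Hessians at corresponding points have the same inertia.*

This form of their theorem is quickly checked. At $x=G(\varsigma)^{-1}f$ we have $\partial_k\Pi^d=(\varsigma_k(x)-\varsigma_k)/\beta_k$. The two Hessians are congruent to $EE^T-I$ and $E^TE-I$, where $E=(-G_x)^{-1/2}F\boldsymbol\beta^{1/2}$ is square.

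Accordingly, a *double-min point* is a point $x$ with

$$\nabla\Pi(x)=0,\qquad G_x\prec0\prec H_x .\tag{3}$$

An instance is *regular* if the forms $x^TB^kx$ have no common nonzero real root, and $G_x,H_x$ are nonsingular at every critical point. Such an instance is coercive and satisfies the nondegeneracy hypothesis of [5]. An instance is *$\eta$-conditioned* if, at every critical point, all eigenvalues of $G_x$ and $H_x$ have modulus at least $\eta$.

**Remark 1 (The other two dualities).** The total complementary function is the cubic polynomial

$$\Xi(x,\varsigma)=\Pi(x)-\sum_k\frac{(\varsigma_k-\varsigma_k(x))^2}{2\beta_k}.$$

It is quadratic in $x$, with Hessian $G(\varsigma)$. Hence, for a critical point $x$ and any $x'$,

$$\Pi(x')-\Pi(x)=\frac12(x'-x)^TG_x(x'-x)+\sum_k\frac{(\varsigma_k(x')-\varsigma_k(x))^2}{2\beta_k}.\tag{4}$$

A critical point with $G_x\succ0$ is thus the unique global minimizer. It is found by maximizing the concave function $\Pi^d$ on $\{G\succ0\}$.

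Local maximizers of $\Pi$ correspond to those of the cubic $\Xi$. By Ahmadi and Zhang [1], a cubic has at most one strict local maximizer, and it can be found through polynomially many semidefinite programs of polynomial size.

Two questions remain for the third duality. How many points can satisfy (3), and how hard is it to find one?

## 3. Critical Points in the Negative Definite Region: Embedding Theorem

**Theorem 3.1 (Embedding Theorem).** *Let $P$ be a polynomial on $\mathbb R^r$ of degree at most four, with quartic part*

$$\frac12\sum_{k=1}^{r-1}q_k(y)^2-\frac12q_0(y)^2,$$

*where the $q_k$ are quadratic forms. Suppose that for $k\ge1$ every monomial of $q_k$ contains a variable $y_j$ with $j>k$.*

*Then there are a regular square instance of dimension $r+1$ and an injection from the nondegenerate critical points of $P$ to the critical points of $\Pi$ with $G_x\prec0$. The injection preserves the Morse index. Up to a common additive constant, it preserves critical values to any prescribed accuracy.*

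**Proof.** Drop the constant term of $P$, and write its terms of degree below four as $C(y)+\frac12y^TRy-g^Ty$, with $C$ a cubic form. Put $q_r=0$. For $k\ge1$ write $q_k=\sum_{j>k}\ell_{kj}y_j$ with linear forms $\ell_{kj}$. For small $\varepsilon>0$ and $1\le k\le r$, define

$$\tilde q_k=q_k-\sum_{1\le i<k}\varepsilon^{k-i}\ell_{ik}y_i+\frac{\varepsilon^k}{3}\,\partial_kC .$$

In the following sum the terms containing the $\ell_{ik}$ cancel in pairs, so Euler's identity gives

$$\sum_{k=1}^r\varepsilon^{-k}y_k\tilde q_k(y)=C(y).\tag{5}$$

Let $a=\varepsilon^{-2r-1}$. In the variables $x=(t,y)$, set

$$\begin{aligned}\Pi={}&\frac12\Big(\frac a2t^2+q_0(y)-\frac a2\Big)^2+\frac12\sum_{k=1}^r\big(\varepsilon^{-k}ty_k+\tilde q_k(y)\big)^2\\&-\frac{a^2}{4}(t-1)^2-\frac12\sum_{k=1}^r\varepsilon^{-2k}y_k^2+\frac12y^TRy-g^Ty .\end{aligned}\tag{6}$$

Up to a constant, this is a square instance with unit weights and wells numbered $0,\dots,r$.

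We first locate critical points. Substitute $t=1+u/a$ and use (5):

$$\begin{aligned}\Pi={}&\frac12\Big(u+\frac{u^2}{2a}+q_0\Big)^2-\frac{u^2}4+\frac{t^2-1}2\sum_k\varepsilon^{-2k}y_k^2\\&+tC+\frac12\sum_k\tilde q_k^2+\frac12y^TRy-g^Ty .\end{aligned}$$

Since $\varepsilon^{-2k}/a\le\varepsilon$, this polynomial in $(u,y)$ converges coefficientwise, as $\varepsilon\to0$, to

$$\tfrac14\big(u+2q_0(y)\big)^2+P(y).$$

Each nondegenerate critical point $\bar y$ of $P$ gives a nondegenerate critical point $(-2q_0(\bar y),\bar y)$ of the limit, with the same index and value. There are finitely many of these by Bézout's theorem. By Lemma 7.1 they continue to distinct critical points of $\Pi$, with the same indices and converging values.

We next examine $G_x$ at one of these points. The coordinates $(u,y)$ stay bounded, so $\varsigma_0=O(1)$ and $\varsigma_k=O(\varepsilon^{-k})$. For a direction $(\tau,v)$ in the original variables $(t,y)$,

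$$\begin{aligned}\frac12(\tau,v)^TG_x(\tau,v)={}&-\frac{a^2}4\tau^2-\frac12\sum_k\varepsilon^{-2k}v_k^2+\frac12v^TRv\\&+\varsigma_0\Big(\frac a2\tau^2+q_0(v)\Big)+\sum_k\varsigma_k\big(\varepsilon^{-k}\tau v_k+\tilde q_k(v)\big).\end{aligned}$$

Write $\tau=\hat\tau/a$ and $v_k=\varepsilon^k\hat v_k$, with $(\hat\tau,\hat v)$ a unit vector. The three parts of $\tilde q_k(v)$ are $O(\varepsilon^{k+2})$, $O(\varepsilon^{k+1})$ and $O(\varepsilon^{k+2})$, respectively. Also $\varsigma_k\varepsilon^{-k}\tau v_k=O(\varepsilon^{-k}/a)$. The expression therefore equals

$$-\tfrac14\hat\tau^2-\tfrac12|\hat v|^2+O(\varepsilon),$$

uniformly in the unit vector. Hence $G_x\prec0$ for small $\varepsilon$.

Fix such an $\varepsilon$. By Lemmas 7.1 and 7.2, an arbitrarily small change of the data makes the instance regular and preserves all the conclusions. $\blacksquare$

**Remark 2 (Every instance embeds).** Take any instance with $n$ variables and $m$ wells. Place $m$ new variables before the old ones, and add the sum of their squares to $\Pi$. The hypothesis of Theorem 3.1 then holds. Thus all nondegenerate local minimizers, including those with indefinite $G_x$, give double-min points of one square instance of dimension $n+m+1$.

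Over regular square instances of dimension $n$, let $N(n)$ be the largest number of critical points of $\Pi^d$ in $\mathcal S_a^-$. Let $D(n)$ be the largest number of double-min points, and $L(n)$ the largest number of local minimizers of $\Pi$.

**Theorem 3.2 (Counting Theorem).** *For $n\ge2$,*

$$3^{n-1}\le N(n)\le3^n-1.\tag{7}$$

*Moreover, the following limits exist and are equal:*

$$\lim_{n\to\infty}D(n)^{1/n}=\lim_{n\to\infty}L(n)^{1/n}.\tag{8}$$

**Proof.** A regular instance has at most $3^n$ critical points by Bézout's theorem, and one of them is a global minimizer $x$. This point cannot have $G_x\prec0$. If $x\neq0$, that would give $\Pi(-x)-\Pi(x)=2x^TG_xx<0$. If $x=0$, it would give $H_x=G_x\prec0$. This proves the upper bound in (7).

For the lower bound, take $r=n-1$ and

$$P=-\frac12(y_1^2-1)^2+\frac12\sum_{j=2}^r(y_j^2-1)^2 .$$

It has $3^r$ nondegenerate critical points. Apply Theorem 3.1 with $q_k=y_{k+1}^2$, and then Theorem 2.1.

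Sums of regular square instances in disjoint variables are regular and square, and their counts multiply. The scalar instance $\frac14w^4-\frac32w^2-w$ shows that $D(1)\ge1$. Thus $D$ and $L$ are supermultiplicative, and $1\le D(n)\le L(n)\le3^n$. Both limits exist by Fekete's lemma.

Now let $\Pi_0$ attain $L(s)$. On $J+1$ consecutive blocks of $s$ variables, take

$$P=|y^{(0)}|^2+\sum_{j=1}^J\Pi_0(y^{(j)}).$$

Number the wells of the $j$th copy $(j-1)s+1,\dots,js$. They involve only variables with indices greater than $js$. Theorem 3.1, with the remaining $q_k$ equal to zero, gives

$$D\big((J+1)s+1\big)\ge L(s)^J.$$

Letting $J\to\infty$ and then $s\to\infty$ proves (8). $\blacksquare$

## 4. Wells of Rank Two: Hardness Theorem

The embedding uses indefinite wells and large coefficients, and it may create further critical points. We now control every critical point while using only very simple wells. We begin with one fixed instance.

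**Lemma 4.1.** *There is a regular square instance $\Gamma$ on $\mathbb R^3$, with rational data and diagonal positive semidefinite $B^k$ of rank at most two, that has at least two double-min points and a critical point with $G_x\succ0$.*

**Proof.** Let $p=(1,1,2)^T$, $p'=(3,2,1)^T$, $f=(6,-19,-\frac23)^T$, and

$$M=\begin{pmatrix}3&-9&0\\-9&28&0\\0&0&1/3\end{pmatrix},\qquad M'=\begin{pmatrix}4&-9&0\\-9&23&0\\0&0&2/3\end{pmatrix}.$$

Both matrices are positive definite, and $Mp=M'p'=-f$. For small rational $\theta>0$, take $d=0$ and

$$B^1=\operatorname{Diag}(1,0,\alpha_1),\quad B^2=\operatorname{Diag}(0,1,\alpha_2),\quad B^3=\operatorname{Diag}(0,0,1),$$

$$\alpha_1=\frac{8+2\theta}3,\quad\alpha_2=\frac{3-10\theta}3,\quad\beta_1=\beta_2=\frac1\theta,\quad\beta_3=\frac{16-104\theta}9 .$$

Define $A=-M-\sum_k\varsigma_k(p)B^k$. Then $A\prec0$ and $G_p=-M$.

The vector with entries $\delta_i=\frac12(p_i'^2-p_i^2)$ is $\delta=(4,\frac32,-\frac32)$. It follows that

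$$\varsigma(p')-\varsigma(p)=(-1,\,5,\,-\tfrac32\beta_3),\qquad G_{p'}-G_p=\operatorname{Diag}(-1,5,-\tfrac13).$$

Thus $G_{p'}=-M'$, and both $p$ and $p'$ are critical points with negative definite $G_x$.

At $x\in\{p,p'\}$, formula (2) gives

$$v^TH_xv=v^TG_xv+\beta_3x_3^2v_3^2+\frac1\theta\sum_{i=1}^2(x_iv_i+\alpha_ix_3v_3)^2 .$$

For $\theta=0$, the two squares in the sum vanish exactly on the line spanned by $v=(\delta_i/x_i)_i$. For this vector the first two terms add up to

$$-\frac{51}{16}+4>0\quad\text{at }p,\qquad-\frac{511}{144}+4>0\quad\text{at }p'.$$

By Lemma 7.3, both Hessians are positive definite for small $\theta$. Fix such a $\theta$. By Lemmas 7.1 and 7.2, a small rational change of $f$ makes the instance regular and retains two double-min points. We keep $Sf>0$ entrywise, where $S=\operatorname{Diag}(1,-1,-1)$.

The last assertion follows from a familiar sign argument (compare [9]). The off-diagonal entries of $SAS$ are nonpositive, so replacing $x$ by $S(|x_i|)_i$ does not increase $\Gamma$. Hence some global minimizer $x$ has $w=Sx\ge0$.

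The matrix $Q=SG_xS$ has nonpositive off-diagonal entries and satisfies $Qw=Sf>0$. This forces $w>0$. The matrix $\operatorname{Diag}(w)\,Q\operatorname{Diag}(w)$ then has positive row sums, so it is strictly diagonally dominant with positive diagonal. Therefore $G_x\succ0$. $\blacksquare$

**Theorem 4.2 (Hardness Theorem).** *There is an absolute constant $\eta_0>0$ with the following property. From a 3-CNF formula with $\nu$ variables and $\mu$ clauses, one can construct in polynomial time a regular square instance of dimension $n=O(\nu+\mu)$ such that:*

1. *each $B^k$ is diagonal, positive semidefinite and of rank at most two;*
2. *all data lie in a fixed finite set of rationals, and each row of $A$ has $O(1)$ nonzero entries;*
3. *the instance is $\eta_0$-conditioned;*
4. *its global minimizer has $G_x\succ0$;*
5. *its double-min points are in bijection with the satisfying assignments.*

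*For instances with properties 1–4, deciding whether a double-min point exists is therefore NP-hard, and counting these points is #P-hard. Under the Exponential Time Hypothesis, existence cannot be decided in time $2^{o(n)}$.*

**Proof.** Replace the occurrences of each variable by distinct copies joined in a cycle of implications [12]. This preserves the number of solutions and increases the size linearly. Each variable now lies in at most three clauses, and each clause has at most three literals, on distinct variables.

*Step 1: Affine tests.* Let $Z$ be the finite set of critical points of $\Gamma$, and $Z_0\subset Z$ its set of double-min points. Choose distinct $p^0,p^1\in Z_0$ at minimum distance. They will represent false and true.

No other $z\in Z_0$ lies on the segment $[p^0,p^1]$. For each such $z$, choose an affine function $h_z$ that is positive at $z$ and negative at $p^0$ and $p^1$.

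Also choose an affine function $\chi$ with $\chi(p^0)=0$ and $\chi(p^1)=1$. For each sign pattern of a clause with $l\le3$ literals, consider the function of $l$ vectors $x_i\in\mathbb R^3$ given by

$$h=\frac12-\sum_{i\text{ positive}}\chi(x_i)-\sum_{i\text{ negated}}\big(1-\chi(x_i)\big).$$

On $\{p^0,p^1\}^l$ it is negative when the clause is satisfied and positive otherwise.

This is a finite list of functions, independent of the formula. Perturb and rescale them, keeping the stated signs, so that each has rational coefficients and satisfies $0<|h|<1$ whenever all its arguments lie in $Z$.

Give each Boolean variable a block $x_i\in\mathbb R^3$. Attach all the tests $h_z$ to every block, and the appropriate test to every clause. Call the resulting functions $h_j(x)$. Each involves at most three blocks, and each block occurs in at most $|Z|+3$ tests. The satisfying assignments correspond bijectively to the configurations with

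$$x_i\in Z_0\ \text{ for all }i,\qquad h_j(x)<0\ \text{ for all }j.\tag{9}$$

*Step 2: The instance.* Give each test a scalar variable $w_j$, and set

$$\Pi(x,w)=\sum_i\Gamma(x_i)+\varepsilon\sum_j\Big(\frac14w_j^4-\frac32w_j^2-\big(2+h_j(x)\big)w_j\Big).\tag{10}$$

Each $w_j$ carries one well of rank one and weight $2\varepsilon$. The instance is square, and its quadratic forms have no common nonzero real root. We shall choose a rational $\varepsilon\in(0,1)$ independent of the formula, which gives properties 1 and 2.

The critical points are the zeros of the map $\Phi_\varepsilon$ with components

$$\nabla\Gamma(x_i)-\varepsilon\sum_jw_j\nabla_{x_i}h_j,\qquad w_j^3-3w_j-2-h_j(x).\tag{11}$$

At a zero $(\bar x,\bar w)$ of $\Phi_0$, every $\bar x_i$ lies in $Z$. For $0<|h|<1$, the equation $w^3-3w=2+h$ has only simple roots. One lies in $(\sqrt3,\infty)$. If $h>0$ there is no other real root. If $h<0$ there are two more, one in $(-\sqrt3,-1)$ and one in $(-1,0)$.

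In particular, the coordinates of all zeros of $\Phi_0$ lie in a fixed finite set. Distinct zeros are therefore separated by an absolute constant in the maximum norm.

*Step 3: All the critical points.* We continue from $\varepsilon=0$ in the maximum norm, as is done for weakly coupled oscillators in [10]. Below, $c$ denotes constants independent of the formula and of $\varepsilon$.

Let $(x,w)$ be a zero of $\Phi_\varepsilon$, and put $X=\|x\|_\infty$ and $W=\|w\|_\infty$. The quartic part of $\Gamma$ is positive definite, so $|z|^3\le c(1+|\nabla\Gamma(z)|)$ on $\mathbb R^3$. By (11),

$$X^3\le c(1+W),\qquad W^3\le c(1+X+W).$$

Hence $X,W\le c$, and $|\nabla\Gamma(x_i)|\le c\varepsilon$ for every $i$.

On a fixed ball, nondegeneracy and compactness give $\operatorname{dist}(z,Z)\le c|\nabla\Gamma(z)|$. So each $x_i$ is within $c\varepsilon$ of some $\bar x_i\in Z$. The same argument applies to the finitely many possible cubics $w^3-3w-2-h_j(\bar x)$. Thus every zero of $\Phi_\varepsilon$ is within $c\varepsilon$ of a zero of $\Phi_0$.

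Conversely, let $\bar\zeta$ be a zero of $\Phi_0$, with Jacobian $\mathcal J$. This Jacobian is block triangular with respect to $(x,w)$. Its diagonal parts are $\operatorname{Diag}(\nabla^2\Gamma(\bar x_i))$ and $\operatorname{Diag}(3\bar w_j^2-3)$, and its off-diagonal part has bounded absolute row sums. Consequently, for $\|\zeta-\bar\zeta\|_\infty\le1$,

$$\|\mathcal J^{-1}\|_\infty\le c,\quad\|\Phi_\varepsilon(\bar\zeta)\|_\infty\le c\varepsilon,\quad\|D\Phi_\varepsilon(\zeta)-\mathcal J\|_\infty\le c\big(\|\zeta-\bar\zeta\|_\infty+\varepsilon\big).$$

Choose a small absolute radius, less than half the separation of the zeros, and then a small absolute bound on $\varepsilon$. The map $\zeta\mapsto\zeta-\mathcal J^{-1}\Phi_\varepsilon(\zeta)$ is then a contraction of the closed ball of that radius about $\bar\zeta$ into itself. The ball contains exactly one zero of $\Phi_\varepsilon$.

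The zeros of $\Phi_\varepsilon$ and $\Phi_0$ are therefore in bijection, and corresponding zeros are within $c\varepsilon$ of each other.

*Step 4: Inertia.* Let $T=\operatorname{Diag}(I,\varepsilon^{-1/2}I)$. At the critical point corresponding to $(\bar x,\bar w)$, the matrices $G,H$ of (10) satisfy

$$TGT=\operatorname{Diag}\big((G^\Gamma_{\bar x_i})_i,\ (\bar w_j^2-3)_j\big)+E_1,$$

$$THT=\operatorname{Diag}\big((H^\Gamma_{\bar x_i})_i,\ (3\bar w_j^2-3)_j\big)+E_2 .$$

The symmetric matrices $E_1,E_2$ have absolute row sums, and hence spectral norms, at most $c\sqrt\varepsilon$. The displayed blocks come from a fixed finite set of nonsingular matrices.

For a small absolute $\varepsilon$, the matrices $G$ and $H$ therefore have the inertias of these block diagonal matrices, and their inverses have norm at most $c/\varepsilon$. This proves regularity and property 3.

Take every $\bar x_i$ to be the critical point with $G^\Gamma\succ0$, and every $\bar w_j>\sqrt3$. The resulting critical point has $G\succ0$, so property 4 follows from (4).

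Finally, (3) holds exactly when every $\bar x_i\in Z_0$ and every $\bar w_j^2\in(1,3)$. By Step 2, such a $\bar w$ exists exactly when (9) holds, and it is then unique. This proves property 5. The last assertion of the theorem follows from the linear size and the sparsification lemma [7]. $\blacksquare$

**Remark 3.** On these instances the global minimizer is obtained by concave maximization. The difficulty lies in the local minimizers described by double-min duality.

## 5. Wells of Rank One: A Convex Form of Double-Min Duality

Suppose that $m=n$, $d=0$, and every well has rank at most one. Absorbing scalar factors into the weights, write $B^k=b_kb_k^T$.

If the $b_k$ are linearly dependent, some $v\ne0$ has $F^Tv=0$. Then $v^TH_xv=v^TG_xv$, and (3) is impossible. Otherwise, use the $b_k^Tx$ as coordinates, so that $B^k=e_ke_k^T$. In these coordinates put $K=-A$ and $\Sigma=\operatorname{Diag}(\varsigma)$, and define

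$$\mathcal T=\{\varsigma:\Sigma\prec K\prec3\Sigma\},\qquad\mathcal U=\{(\varsigma_1^2,\dots,\varsigma_n^2):\varsigma\in\mathcal T\}.$$

Every $\varsigma\in\mathcal T$ has positive entries, so $\varsigma=\sqrt u$ entrywise. Squaring the primal variables is a classical source of hidden convexity [3]. Here we square the dual variables, and $K$ need not be diagonal.

**Theorem 5.1 (Rank-One Theorem).**

*(a) In this normal form, $\mathcal U$ is convex and $\psi(u)=\Pi^d(\sqrt u)$ is convex on $\mathcal U$. A double-min point exists if and only if $\psi$ attains a minimum on $\mathcal U$, and it is then unique.*

*(b) Given a rational $\eta\in(0,1)$ and a rational $\eta$-conditioned square instance with wells of rank at most one, existence of a double-min point can be decided in time polynomial in the input length and $\log(1/\eta)$. If it exists, $s$ bits of it can be computed in time that is also polynomial in $s$.*

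**Proof.** (a) At $\varsigma=\varsigma(x)$ we have $\varsigma_k=\beta_kx_k^2/2$, $G_x=\Sigma-K$ and $H_x=3\Sigma-K$. So double-min points correspond to critical points of $\Pi^d$ in $\mathcal T$, and hence to critical points of $\psi$ in the open set $\mathcal U$.

Let $M=K-\Sigma$. For $g\in\mathbb R^n$, put $\phi_g(u)=g^TM^{-1}g$. Along a straight line in $\mathcal U$ we have $\ddot\varsigma_k=-\dot\varsigma_k^2/\varsigma_k$. With $z=M^{-1}g$, differentiation gives

$$\ddot\phi_g=2z^T\dot\Sigma M^{-1}\dot\Sigma z+z^T\ddot\Sigma z=(\dot\Sigma z)^T\big(2M^{-1}-\Sigma^{-1}\big)(\dot\Sigma z).\tag{12}$$

The middle matrix is positive definite because $0\prec M\prec2\Sigma$. Thus every $\phi_g$ is convex on every segment contained in $\mathcal U$.

For $\tau>0$ we now have two facts. The first uses the convexity of all the $\phi_g$, and the second uses the concavity of the square root.

- If a segment lies in $\mathcal U$ and $M\succeq\tau I$ at both ends, then $M\succeq\tau I$ along it.
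- If $3\Sigma-K\succeq\tau I$ at both ends of any segment in the positive $u$-orthant, then the same holds along it.

Fix $u^0\in\mathcal U$, and let $\mathcal V=\{u:[u^0,u]\subset\mathcal U\}$. This set is nonempty and open. Suppose that $u^i\in\mathcal V$ converge to $u\in\mathcal U$. One $\tau>0$ serves in both inequalities at $u^0$ and at all the $u^i$. Both inequalities then hold on the segments $[u^0,u^i]$, and by continuity on $[u^0,u]$. Hence $\mathcal V$ is closed in $\mathcal U$.

The set $\mathcal U$ is connected, being a continuous image of the convex set $\mathcal T$. Therefore $\mathcal V=\mathcal U$, and $\mathcal U$ is convex.

The function $\psi=\frac12\phi_f-\sum_ku_k/(2\beta_k)$ is convex by (12), so its critical points are its minimizers. At such a point $z=-x$ has no zero entry, because $\varsigma_k>0$. By (12) the Hessian of $\psi$ is positive definite there, which proves uniqueness.

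(b) Write $\kappa$ for computable bounds of the form $2^{\mathrm{poly}}$ in the input length and $\log(1/\eta)$. The passage to normal form is rational and reduces the conditioning bound by a factor at most $\kappa$. We call the new bound $\eta$ again. The sets

$$\mathcal U_\tau=\{u\in\mathcal U:\ M\succeq\tau I,\ 3\Sigma-K\succeq\tau I\}$$

are convex by the two facts above. They are compact, since $\tau\le\varsigma_k\le K_{kk}$ on them.

Suppose first that a double-min point $\bar x$ exists. Then the corresponding $\bar u$ lies in $\mathcal U_\eta$. In the variable $\varsigma$, the linear matrix inequalities defining $\mathcal U_{\eta/2}$ hold on a ball of radius $\eta/6$. The ellipsoid method therefore finds a rational solution. Its entrywise square is the center of a ball of radius $1/\kappa$ in $\mathcal U_{\eta/4}$.

On that set $\psi\le\lambda_0:=2|f|^2/\eta$. We thus know an inner ball of radius $1/\kappa$ and an outer ball of radius $\kappa$ for the convex body

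$$\{(u,\lambda):\ u\in\mathcal U_{\eta/4},\ \psi(u)\le\lambda\le\lambda_0+2\}.$$

To test weak membership, reject if $u$ has a negative entry. Otherwise round $\sqrt u$ to a rational vector, and test the resulting nearby point exactly by rational linear algebra. By Lemma 7.4, we can minimize $\psi$ to any number of bits in polynomial time.

At $\bar u$ we have $2\Sigma-M\succeq\eta I$ and $\varsigma_k\ge\eta$, so (12) gives $\nabla^2\psi(\bar u)\succeq I/\kappa$. The third derivatives of $\psi$ are bounded by $\kappa$ on $\mathcal U_{\eta/4}$. Hence

$$\psi(u)-\psi(\bar u)\ge|u-\bar u|^2/\kappa$$

on a ball of radius $1/\kappa$ about $\bar u$. By convexity and boundedness, this holds on all of $\mathcal U_{\eta/4}$ after enlarging $\kappa$. We therefore obtain $\bar u$, and then $\bar x=-M^{-1}f$, to any number of bits.

It remains to certify existence. The condition $G_{\hat x}\prec0$ implies $|\hat x|\le\kappa$. Choose $\varrho=1/\kappa$ so that $G_x$ and $H_x$ vary by at most $\eta/4$ on the ball of radius $\varrho$ about any such $\hat x$. Accept a computed $\hat x$ if

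$$-G_{\hat x}\succeq\tfrac\eta2I,\qquad H_{\hat x}\succeq\tfrac\eta2I,\qquad|\nabla\Pi(\hat x)|<\eta\varrho/8 .$$

An approximation of $\bar x$ with polynomially many bits passes this test. Conversely, if the test is passed, strong convexity gives $\Pi>\Pi(\hat x)$ on the boundary of the ball. The interior minimizer then satisfies (3). We answer no if the test fails, or if an earlier stage fails or exceeds its time bound. $\blacksquare$

**Corollary 5.2 (No other type of well can be added).** *Fix integers $i_+,i_-\ge0$ with $i_++i_-\ge2$. Consider square instances in which each $B^k$ is diagonal, and either has rank one or has exactly $i_+$ positive and $i_-$ negative entries. For some fixed $\eta>0$, deciding whether an $\eta$-conditioned instance of this kind has a double-min point is NP-hard.*

**Proof.** Apart from the shape of the wells, the proof of Theorem 4.2 uses only that $\Gamma$ is a fixed rational regular square instance with the critical points listed in Lemma 4.1. We supply a suitable $\Gamma$. With $d=0$, replacing $B^k$ by $-B^k$ changes neither $\Pi$ nor $G_x$. So assume $i_+\ge i_-$.

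If $i_+\ge2$, add $i_++i_--2$ independent scalar terms $\frac14w^4-\frac32w^2-w$ to $\Gamma$. Give $B^1$ and $B^2$ small rational diagonal entries of the required signs in the new coordinates. Then apply Lemmas 7.1 and 7.2.

If $i_+=i_-=1$, delete the third coordinate from $p,p',f,M,M'$ in Lemma 4.1, and take

$$B^1=\operatorname{Diag}(1,-\alpha_1),\quad B^2=\operatorname{Diag}(0,1),\quad\beta_1=\frac1\theta,\quad\beta_2=\frac{14-4\theta}9 .$$

Define $A$ as before. It is nonsingular for small $\theta$, since both diagonal entries have order $1/\theta$. Again $G_p=-M$ and $G_{p'}=-M'$. The two numbers in the Hessian test become $\frac72-3$ and $\frac72-\frac{295}{144}$, both positive. The rest of that proof is unchanged. $\blacksquare$

## 6. Examples

**Example 1 ($3^{n-1}$ critical points in $\mathcal S_a^-$).** A separable instance, such as Example 1 of [5], has at most $2^n$ critical points in $\mathcal S_a^-$. Before the final perturbation, the instance proving the lower bound in (7) has the quadratic forms

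$$\tfrac a2t^2+y_1^2,\qquad\varepsilon^{-k}ty_k+y_{k+1}^2-\varepsilon y_{k-1}y_k\quad(1\le k\le n-1),$$

where $y_0=y_n=0$. In this case (5) is the telescoping identity familiar from energy conservation in dyadic models of the Euler equations [8], an analogy that guided the construction.

**Example 2 (More than $2^n$ double-min points).** The polynomial

$$P_0(v,w)=(v^2-14w^2+44w-31)^2+(w^2-1)^2$$

has four nondegenerate global minimizers, $(\pm1,1)$ and $(\pm\sqrt{89},-1)$. It has a fifth local minimizer at $(0,2)$, with Hessian $\operatorname{Diag}(4,276)$. We recall bivariate quartics with five local minimizers from a MathOverflow discussion, and claim no novelty for their existence.

Apply Theorem 3.1 to $y_1^2+\sum_{j=1}^JP_0(y_{2j},y_{2j+1})$, with $q_0=0$ and

$$q_{2j-1}=\sqrt2\,(y_{2j}^2-14y_{2j+1}^2),\qquad q_{2j}=\sqrt2\,y_{2j+1}^2 .$$

This gives $D(2J+2)\ge5^J$, so the common limit in (8) is at least $\sqrt5$.

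If a small generic linear term is added first, these $5^J$ double-min points have distinct values. At most one of them can then be the largest local minimum.

## 7. Appendix

We collect the auxiliary facts used above. The first follows from the implicit function theorem and the continuity of eigenvalues.

**Lemma 7.1 (Persistence).** *A nondegenerate critical point of a polynomial moves continuously under small changes of the coefficients and keeps its index. Under small changes of an instance, a nonsingular $G_x$ at such a point keeps its inertia.*

**Lemma 7.2 (Regularization).** *Suppose that $d=0$, $\det A\ne0$, and the forms $x^TB^kx$ have no common nonzero real root. Then the instance is regular for an open dense set of vectors $f$. Regular instances are dense among all square instances.*

**Proof.** The map $\Theta(x)=G_xx$ does not depend on $f$. It is proper, because

$$x^T\Theta(x)=\tfrac12\sum_k\beta_k(x^TB^kx)^2+x^TAx$$

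grows like $|x|^4$. The polynomial $\det G_x\det H_x$ is nonzero at $0$, so its zero set $Y$ is closed and has measure zero. The vectors $f$ for which regularity fails form the set $\Theta(Y)$, which is also closed and of measure zero.

For $m=n$, the hypotheses on $A$ and the $B^k$ hold whenever $\det A$ and the resultant of the $n$ forms are nonzero. This is a dense condition. $\blacksquare$

**Lemma 7.3 (A form of Finsler's lemma).** *Let $Q_\theta$ and $R_\theta\succeq0$ be symmetric matrices depending continuously on $\theta\ge0$. If $Q_0$ is positive definite on $\ker R_0$, then $Q_\theta+\theta^{-1}R_\theta\succ0$ for all small $\theta>0$.*

**Proof.** Otherwise there are $\theta_i\to0$ and unit vectors $v_i$ on which the form is nonpositive. A limit point $v$ satisfies $v^TR_0v=0$ and $v^TQ_0v\le0$, a contradiction. $\blacksquare$

A *weak membership oracle* for a convex body receives a rational point and a tolerance $\delta$. It correctly asserts either that the point is within $\delta$ of the body, or that the $\delta$-ball about the point is not contained in the body.

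**Lemma 7.4 ([15, Section 4.3]).** *Let a convex body be given by a weak membership oracle, a rational inner ball and a rational outer ball. For any rational linear objective, one can compute a point within $\delta$ of a $\delta$-optimal point of the body. The time and the number of oracle calls are polynomial in the input length and $\log(1/\delta)$.*

## 8. Concluding Remarks

The double-min duality of [5] is a correct local statement, but it cannot in general be strengthened to a rule that identifies one extremum. On the exponential scale, double-min points can be as numerous as all the local minimizers of regular square instances. Unless P = NP, their existence cannot be decided in polynomial time, even for well-conditioned instances with diagonal wells of rank at most two. For wells of rank one, the stronger statement does hold: there is at most one double-min point, and a convex program finds it.

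We have not closed the factor of three in (7) or determined the common limit in (8). The complexity when only a bounded number of wells have rank greater than one is also left open.
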